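# The Bandwagon Effect: Inconsistency from a One-Step Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

When users see an item's average rating before giving their own, this average can be unbiased and still fail to converge to the true preference. Knyazev and Oosterhuis proved that convergence requires $\sum_n\lambda_n^2=\infty$, where $\lambda_n$ is the weight of the true preference in the $n$-th rating. Their proof solves a variance recursion and analyzes the resulting infinite products.

We give a self-contained proof in a few lines. If the average converges, the reciprocal of its mean squared error tends to infinity, while the $n$-th rating raises this reciprocal by at most a constant times $\lambda_n^2$. The same step gives an error bound for every sample size. It also extends to weighted averages, among which the condition $\sum_n\lambda_n^2=\infty$ cannot be improved.

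## 1 Introduction

The average rating is the most common estimate of how much users like an item. Because platforms display it, it also influences the ratings from which it is later computed. This feedback is called the *bandwagon effect*.

Knyazev and Oosterhuis [7] studied a model in which the $n$-th user follows the true preference with weight $\lambda_n$ and the displayed average with weight $1-\lambda_n$. They showed that the sample mean remains unbiased but need not be consistent. Their main theorem [7, Theorem A.6] states that consistency implies $\sum_n\lambda_n^2=\infty$. Its proof builds on five preceding lemmas and theorems, and the squares appear only at the very end.

In this work, we prove that theorem directly, by comparing two consecutive sample means. The proof has no closed form for the error, no infinite product, no comparison of series and no martingale convergence theorem. It does not use unbiasedness, the monotonicity of $\lambda_n$ assumed in [7], or the equal weighting of the ratings. The complete argument is the proof of Theorem A.1. The other results are supplements on which it does not depend.

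## 2 Related Work

### 2.1 The Bandwagon Effect

The model of [7] simplifies that of Xie and Zhong [8], who proved convergence when $\inf_n\lambda_n>0$. Weighted aggregation rules under herding are studied in [9]. Besides the necessary condition, Knyazev and Oosterhuis derived the exact variance of the sample mean. They also introduced an affine correction of individual ratings, as a way to mitigate the effect. Our starting observation is that this correction also explains their necessary condition.

### 2.2 Correlated Bernoulli Processes and Linear Estimation

The same process is known in probability theory. Drezner and Farnum [3] introduced it for constant $\lambda_n$, and its limit theory has been developed with martingales [4, 5]. James, James and Qi [6] allowed $\lambda_n$ to vary and showed that the strong law holds exactly when $\sum_n\lambda_n/n=\infty$. For the unweighted mean, this condition is sharper than that of [7]. These works split each rating into its conditional mean and a noise term, and then rescale by a product to obtain a martingale. We use the same split but do not rescale.

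The inequality that replaces the product is classical. It is the principle behind inverse-variance weighting [1]: a weighted average of two uncorrelated estimates has at most the sum of their precisions. Likewise, the weights in Section 5 are the usual gains of recursive least squares [2]. Our contribution is to apply these ideas to the bandwagon process. No cited result is used in our proofs.

## 3 Background

### 3.1 Preliminaries

An item has a true preference $p\in(0,1)$ and receives ratings $r_1,r_2,\ldots\in\{0,1\}$. We consider *running averages*
$$
\bar p_1=r_1,\qquad \bar p_n=(1-\gamma_n)\,\bar p_{n-1}+\gamma_n r_n\quad(n\ge2), \tag{1}
$$
with deterministic weights $\gamma_n\in[0,1]$. The *sample mean*, which is the subject of [7], is the case $\gamma_n=1/n$.

The average is *unbiased* if $\mathbb E[\bar p_n]=p$ for all $n$, and *consistent* if $\bar p_n\to p$ in probability. We write
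$$
V_n=\mathbb E\big[(\bar p_n-p)^2\big]
$$
and call $1/V_n$ the *precision*. Since $\bar p_n$ is bounded, consistency is equivalent to $V_n\to0$.

Our one tool is the Cauchy–Schwarz inequality for the two-term sum $(1-\gamma\lambda)+\gamma\lambda=1$. For real $\gamma,\lambda$ and $u,v>0$, it reads
$$
\big((1-\gamma\lambda)^2u+\gamma^2v\big)\Big(\frac1u+\frac{\lambda^2}{v}\Big)\ge1. \tag{2}
$$

### 3.2 A Formal Model of the Bandwagon Effect

Fix numbers $\lambda_n\in[0,1]$ with $\lambda_1=1$. Each user sees the current average, and $\Pr(r_n=1\mid r_1,\ldots,r_{n-1})=q_n$, where
$$
q_1=p,\qquad q_n=\lambda_np+(1-\lambda_n)\,\bar p_{n-1}\quad(n\ge2). \tag{3}
$$
With $\gamma_n=1/n$ and non-increasing $\lambda_n$, this is exactly the model of [7]. We abbreviate $\Lambda_n=\sum_{i=1}^n\lambda_i^2$.

## 4 Theoretical Analysis: The Bandwagon Effect

We first ask how much one rating can improve the average. When $\lambda_n>0$, the corrected rating of [7] is
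$$
\hat r_n=\frac{r_n-(1-\lambda_n)\bar p_{n-1}}{\lambda_n}=p+\frac{r_n-q_n}{\lambda_n}.
$$
In terms of it, the ordinary update in Equation 1 becomes
$$
\bar p_n=(1-\gamma_n\lambda_n)\,\bar p_{n-1}+\gamma_n\lambda_n\,\hat r_n .
$$
The new average is thus a weighted average of two uncorrelated estimates of $p$, so its precision exceeds the old precision by at most that of $\hat r_n$. Under consistency, the variance of $r_n-q_n$ tends to $p(1-p)$, and the precision of $\hat r_n$ is of order $\lambda_n^2$. These increments must add up to infinity. Theorem A.1 makes this precise, without dividing by $\lambda_n$:
$$
\bar p_n\to p\text{ in probability}\quad\Longrightarrow\quad\sum_{n=1}^\infty\lambda_n^2=\infty .
$$

The other central claim of [7] is that $\mathbb E[\bar p_n]=\mathbb E[r_n]=p$. Theorem A.2 recovers it from the first identity in our proof.

Once unbiasedness is available, the argument needs no limit at all. Theorem A.3 proves that, for every $n$ and every choice of weights,
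$$
\mathbb E\big[(\bar p_n-p)^2\big]\ \ge\ \frac{p(1-p)}{2\sum_{i=1}^n\lambda_i^2}. \tag{4}
$$
In other words, the average is never more accurate than a mean of $2\Lambda_n$ independent ratings. For example, when $\lambda_n=1/n$, the mean squared error never falls below $3p(1-p)/\pi^2$. When $\lambda_n=c^{n-1}$ with $0<c<1$, it never falls below $p(1-p)(1-c^2)/2$.

## 5 Bandwagon Effect Mitigation

Equation 4 limits what a platform can gain by reweighting the average that it displays. If the $\lambda_n$ are known, this limit can be reached to within a factor of two. Proposition A.4 shows that the weights $\gamma_n=\lambda_n/\Lambda_n$ give $V_n\le p(1-p)/\Lambda_n$. Therefore
$$
\text{some running average is consistent}\quad\Longleftrightarrow\quad\sum_{n=1}^\infty\lambda_n^2=\infty .
$$

Equal weights can do worse. The sample mean is consistent exactly under the condition $\sum_n\lambda_n/n=\infty$ of [6], which we rederive by standard means in Proposition A.5. For $\lambda_n=n^{-1/2}$, displaying the sample mean thus gives an inconsistent estimate, whereas displaying the reweighted average gives a consistent one.

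## 6 Discussion

We compare our proof with three other routes to the theorem.

The proof in [7] establishes unbiasedness, computes a variance and a covariance, solves the resulting recursion as a sum of products, and rearranges that sum to take its limit. Three analytic steps follow. A vanishing infinite product is converted into a divergent series, that series is compared with $\sum_n\lambda_n^2$, and the convergence of $\sum_n n^{-2}$ is invoked.

The martingale approach [6] gives more information, including almost sure convergence. It also passes through a product and the series $\sum_n\lambda_n/n$, so reaching $\sum_n\lambda_n^2$ takes the same three steps.

The shortest alternative we know is implicit in [7, Propositions A.7 and A.8]. Conditioning on the first rating gives
$$
\mathbb E|\bar p_n-p|\ge2p(1-p)\prod_{i=2}^n(1-\lambda_i/i).
$$
This avoids the variance formula, but the three analytic steps remain.

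Our proof replaces both the solution of the recursion and those three steps by Equation 2. It also rests on a different mechanism. Product arguments show that an early error is never forgotten, whereas ours shows that new ratings supply too little precision. For instance, take $\gamma_n=n^{-1/3}$ and $\lambda_n=n^{-2/3}$. The corresponding product is $\prod_{i=2}^n(1-\gamma_i\lambda_i)=1/n$, which tends to zero and so gives no obstruction to consistency. Theorem A.1 still proves inconsistency, since $\sum_n n^{-4/3}<\infty$.

## 7 Conclusion

In this paper we derived the consistency condition of Knyazev and Oosterhuis from a single inequality between consecutive precisions. The argument explains why $\lambda_n$ is squared, holds under weaker assumptions, and gives an error bound that is optimal among running averages up to a factor of two. Future work could consider weights that depend on the observed ratings, which our analysis does not cover.

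## A Appendix

**Theorem A.1 (Necessary condition for consistency).** *Suppose that all $\gamma_n>0$, as holds for the sample mean. If $\bar p_n\to p$ in probability, then $\sum_n\lambda_n^2=\infty$.*

*Proof.* By Equations 1 and 3, for $n\ge2$,
$$
\bar p_n-p=(1-\gamma_n\lambda_n)(\bar p_{n-1}-p)+\gamma_n(r_n-q_n). \tag{5}
$$
Given the earlier ratings, $r_n-q_n$ has mean zero and variance $q_n(1-q_n)$. Hence
$$
V_n=(1-\gamma_n\lambda_n)^2\,V_{n-1}+\gamma_n^2\,s_n,\qquad s_n=\mathbb E[q_n(1-q_n)]. \tag{6}
$$
If $\bar p_n\to p$ in probability, then so does $q_n$, and bounded convergence gives $V_n\to0$ and $s_n\to p(1-p)$. For all large $n$, we thus have $s_n\ge p(1-p)/2$ and, by Equation 6, $V_n>0$. Equation 2 with $u=V_{n-1}$ and $v=s_n$ now gives, for all large $n$,
$$
\frac1{V_n}-\frac1{V_{n-1}}\ \le\ \frac{\lambda_n^2}{s_n}\ \le\ \frac{2\lambda_n^2}{p(1-p)} .
$$
The left side telescopes and $1/V_n\to\infty$, so $\sum_n\lambda_n^2=\infty$. ∎

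Equations 5 and 6 use neither consistency nor $\gamma_n>0$, so they apply to every running average below.

**Theorem A.2 (Unbiasedness).** *For every running average and every $n$, we have $\mathbb E[\bar p_n]=\mathbb E[r_n]=p$.*

*Proof.* We have $\mathbb E[\bar p_1]=p$, and Equation 5 gives $\mathbb E[\bar p_n-p]=(1-\gamma_n\lambda_n)\,\mathbb E[\bar p_{n-1}-p]=0$ by induction. Equation 3 then gives $\mathbb E[r_n]=\mathbb E[q_n]=p$. ∎

**Theorem A.3 (Error bound for every sample size).** *For every running average and every $n$, we have $V_n\ge p(1-p)/(2\Lambda_n)$.*

*Proof.* Put $\sigma^2=p(1-p)$. The claim holds for $n=1$, because $V_1=\sigma^2$ and $\Lambda_1=1$. Let $n\ge2$, and write $\gamma=\gamma_n$ and $\lambda=\lambda_n$. Since $\mathbb E[q_n]=p$,
$$
s_n=\sigma^2-\mathbb E\big[(q_n-p)^2\big]=\sigma^2-(1-\lambda)^2V_{n-1}. \tag{7}
$$
Equation 6 therefore becomes
$$
V_n=\big[(1-\gamma\lambda)^2-\gamma^2(1-\lambda)^2\big]V_{n-1}+\gamma^2\sigma^2 .
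$$
The bracket is non-negative, because $1-\gamma\lambda\ge\gamma(1-\lambda)\ge0$. Thus
$$
\frac{2V_n}{\sigma^2}
\ \ge\ \frac{(1-\gamma\lambda)^2-\gamma^2(1-\lambda)^2}{\Lambda_{n-1}}+2\gamma^2
\ \ge\ \frac{(1-\gamma\lambda)^2}{\Lambda_{n-1}}+\gamma^2
\ \ge\ \frac1{\Lambda_{n}}.
$$
The first inequality is the induction hypothesis. The second uses $(1-\lambda)^2\le1\le\Lambda_{n-1}$. The third is Equation 2 with $u=1/\Lambda_{n-1}$ and $v=1$. ∎

**Proposition A.4 (Near-optimal weights).** *If $\gamma_n=\lambda_n/\Lambda_n$, then $V_n\le p(1-p)/\Lambda_n$ for every $n$.*

*Proof.* These weights lie in $[0,1]$ and satisfy $1-\gamma_n\lambda_n=\Lambda_{n-1}/\Lambda_n$. By Equation 7, $s_n\le p(1-p)$, so Equation 6 gives
$$
\Lambda_n^2V_n\le\Lambda_{n-1}^2V_{n-1}+\lambda_n^2\,p(1-p).
$$
Summing from $\Lambda_1^2V_1=p(1-p)$ yields $\Lambda_n^2V_n\le\Lambda_n\,p(1-p)$. ∎

**Proposition A.5 (Exact condition for the sample mean; cf. [6]).** *If $\gamma_n=1/n$, then $\bar p_n$ is consistent if and only if $\sum_n\lambda_n/n=\infty$.*

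*Proof.* Iterating Equation 6 and using $0\le s_i\le1$ gives, for $n>m\ge1$,
$$
V_m\prod_{i=m+1}^n\Big(1-\frac{\lambda_i}i\Big)^2\ \le\ V_n\ \le\ V_m\prod_{i=m+1}^n\Big(1-\frac{\lambda_i}i\Big)^2+\sum_{i=m+1}^n\frac1{i^2}.
$$
The lower bound with $m=1$ shows that every $V_n$ is positive.

If the series converges, choose $m$ with $\sum_{i>m}\lambda_i/i\le1/2$. Since $\prod_i(1-t_i)\ge1-\sum_it_i$ for $t_i\in[0,1]$, we get $V_n\ge V_m/4>0$ for all $n>m$.

If the series diverges, then $1-t\le e^{-t}$ shows that the product tends to zero for each fixed $m$. Hence $\limsup_nV_n\le1/m$ for every $m$, and so $V_n\to0$. ∎

## References

[1] A. C. Aitken. 1935. On least squares and linear combination of observations. *Proceedings of the Royal Society of Edinburgh* 55, 42–48.

[2] A. E. Albert and L. A. Gardner, Jr. 1967. *Stochastic Approximation and Nonlinear Regression*. MIT Press.

[3] Z. Drezner and N. Farnum. 1993. A generalized binomial distribution. *Communications in Statistics – Theory and Methods* 22, 3051–3063.

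[4] M. González-Navarrete, R. Lambert and V. H. Vázquez Guevara. 2024. A complete characterization of a correlated Bernoulli process. arXiv:2404.07370.

[5] C. C. Heyde. 2004. Asymptotics and criticality for a correlated Bernoulli process. *Australian & New Zealand Journal of Statistics* 46, 53–57.

[6] B. James, K. James and Y. Qi. 2008. Limit theorems for correlated Bernoulli random variables. *Statistics & Probability Letters* 78, 2339–2345.

[7] N. Knyazev and H. Oosterhuis. 2022. The bandwagon effect: Not just another bias. In *Proceedings of ICTIR '22*. arXiv:2206.12701.

[8] H. Xie and M. Zhong. 2020. Robust product rating rules against herding effects: Theory and applications. In *Proceedings of the IEEE International Conference on Data Mining*.

[9] H. Xie et al. 2024. Analytical and empirical study of herding effects in recommendation systems. arXiv:2408.10895.
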